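# Efficiency and Spurious Roots of Dantzig Selectors for Censored Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The adaptive Dantzig selector of Li, Dicker, and Zhao (2014) reaches the oracle Buckley–James variance, but it must be started from a root-$n$ consistent estimator. We ask whether a better estimating equation would make that start unnecessary. We consider all equations that correlate the covariates with convergent scores computed from the censored residuals, and assume neither monotonicity nor convexity. The residual law is smooth, with finite follow-up, an exponential left tail for the errors, and a censoring hazard at least proportional to the event hazard. When the limiting score satisfies an explicit inequality, we construct a correctly specified model in which a wrong coefficient, arbitrarily near the truth, solves the limiting equation and has exactly the given residual law. The constant in the inequality is best possible. Two consequences follow for extreme value errors. Under proportional censoring with long follow-up, avoiding such nearby roots costs efficiency precisely when the censoring hazard is more than twice the event hazard. Under the worst censoring with event probability $d$, the efficiency attainable without them is $d^{1/2}$, up to a factor of order $\log^2(1/d)$.

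*Key words and phrases:* Accelerated failure time model, Buckley–James equation, Dantzig selector, identification, Tarone–Ware weight.

## 1. Introduction

The Dantzig selector (Candès and Tao (2007)) looks for the smallest coefficient vector that nearly solves an estimating equation. This suits censored linear regression, where the familiar estimators are defined by equations (Buckley and James (1979); Tsiatis (1990); Ritov (1990)). It also makes the method sensitive to spurious roots. If the origin is a root, the selector can discard a covariate whose coefficient is not zero.

Li, Dicker, and Zhao (2014) impute the censored responses at a $\sqrt n$-consistent initial estimate and solve a linear program. After refitting, they obtain the variance of the Buckley–James estimator on the true model. They introduce the initial estimate to make the program tractable, and suggest that their approach extends to more general equations. One might hope that some equation is both efficient and safe to use with no initial estimate.

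The available results concern particular equations or restricted shapes. Fygenson and Ritov (1994) characterized the monotone rank equations, which include Gehan's. Ying (1993) obtained consistency of rank estimators for two samples and for errors with increasing hazard, and Jin et al. (2003) used the Gehan estimate to locate a consistent root. Efficient estimators (Zeng and Lin (2007); Ding and Nan (2011)) optimize nonconvex criteria. Without censoring, Feng et al. (2024) found the efficiency bound for convex losses, and it entails no loss for log-concave errors. In conditional moment models, Domínguez and Lobato (2004) showed that optimal instruments can destroy identification. We know of no efficiency bound for censored regression that follows from the absence of spurious roots alone.

We give such a bound for residual laws satisfying conditions (R1) and (R2) below. First, we build models in which the residuals at a wrong coefficient have *exactly* a prescribed law, so that no method of estimating a score from the residuals can notice the error. Second, we show that the construction is extremal among small errors in the coefficient. Its boundary is the square-root weighting of Tarone and Ware (1977). Third, for extreme value errors we find the threshold at which efficiency is lost under proportional censoring with long follow-up, and the exponent of the worst loss. In particular, an equation of this type without spurious roots cannot stay within a constant factor of the Buckley–James variance over all censoring laws.

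Section 2 describes the class of equations, and Section 3 defines the property required of them. Section 4 states the general results, which Section 5 specializes to extreme value errors. Section 6 discusses their limits. All proofs are in the Appendix.

## 2. Residual Estimating Equations and the Dantzig Selector

Let $Y_i=X_i'\beta_0+\epsilon_i$, where the triples $(\epsilon_i,X_i,C_i)$ are iid, $X_i$ is bounded, and $\epsilon_i$ is independent of $(X_i,C_i)$. We observe $X_i$, $Y_i^*=Y_i\wedge C_i$ and $\delta_i=I(Y_i\le C_i)$. Put $e_i(\beta)=Y_i^*-X_i'\beta$.

### 2.1. The class of equations

A *residual estimating function* has the form
$$
\Psi_n(\beta)=\sum_{i=1}^n(X_i-\bar X)\,g_{ni}\{e_1(\beta),\delta_1,\ldots,e_n(\beta),\delta_n\},\tag{2.1}
$$
where the $g_{ni}$ are arbitrary measurable functions. Imputed residuals give the Buckley–James function. The class also contains all weighted log-rank functions, including those with weights estimated from the residuals. It contains the gradient of any location-invariant criterion of the residuals, such as a smoothed profile likelihood.

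With no initial estimate, the Dantzig selector is to
$$
\text{minimize }\|\beta\|_1\quad\text{subject to }\|\Psi_n(\beta)\|_\infty\le\kappa_n,\tag{2.2}
$$
where $\kappa_n$ is a tuning parameter.

### 2.2. Limiting scores and efficiency

Fix a reference law $\mathcal P$, that of $(Z,\delta)=(\epsilon^\circ\wedge C^\circ,I(\epsilon^\circ\le C^\circ))$ with $\epsilon^\circ$ and $C^\circ$ independent. Denote their survival functions by $S$ and $G$, and their hazards by $\lambda$ and $\mu$. Let
$$
\rho=\lambda'/\lambda,\qquad\Gamma=SG,\qquad N(u)=P(Z\le u,\delta=1),\qquad d=P(\delta=1).
$$
We assume the following throughout, for some finite $\tau$ and $K$.

**(R1)** On $(-\infty,\tau+1]$, $\lambda$ is positive and $C^2$, $|\rho'|\le K\lambda$, and $\rho(-\infty)=\rho_0>0$.

**(R2)** $C^\circ\le\tau$, possibly with an atom at $\tau$. On $(-\infty,\tau)$, $\mu$ is $C^1$ and $\mu\ge\lambda/K$. The ratio $\mu'/\mu$ is bounded near $-\infty$.

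Extreme value and logistic errors satisfy (R1). Extreme value errors with uniform censoring on the time scale, the pair simulated by Li, Dicker, and Zhao (2014), satisfy both conditions.

We require convergence of the scores only at $\mathcal P$. When their arguments are an iid sample $(Z_i,\delta_i)$ from $\mathcal P$, we assume
$$
n^{-1}\sum_{i=1}^n\{g_{ni}-\psi(Z_i,\delta_i)\}^2=O_p(r_n^2),\qquad r_n\to0,\tag{2.3}
$$
for some $\psi\in L^2(\mathcal P)$. Since covariates may depend on censoring, the true coefficient is always a limiting root only if $E(\psi\mid C^\circ)$ is constant. Constants do not affect (2.1), so we take $E(\psi\mid C^\circ)=0$.

**Lemma 1.** *Every such $\psi$ has the form*
$$
\psi_a(z,\delta)=\int_{-\infty}^z a(u)\lambda(u)\,du-\delta a(z),\qquad a\in L^2(N),
$$
*and $E(\psi_a\psi_b)=\int ab\,dN$.*

The efficiency of a nonzero weight $a$ is
$$
\operatorname{eff}(a)=\frac{(\int a\rho\,dN)^2}{\int a^2dN\int\rho^2dN}.
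$$
This is the usual ratio of the semiparametric variance bound to the sandwich variance when the covariates are independent of the residuals (Tsiatis (1990); Ritov (1990)). It is also the Pitman efficiency of the test based on $\Psi_n(0)$. The log-rank, Tarone–Ware and Gehan weights are $1$, $\Gamma^{1/2}$ and $\Gamma$. The Buckley–James weight is the mean residual life.

## 3. Spurious Roots with a Given Residual Law

At a wrong coefficient $\beta$, the residuals follow a censored linear model with linear predictor $U=X'(\beta_0-\beta)$. This suggests the following definition.

An *alias of $\mathcal P$ of radius $r$* is a triple $(U,\epsilon,C)$ such that:

- $U$ is nonconstant and $|U|\le r$;
- $\epsilon$ has a density $f_0$ and is independent of $(U,C)$;
- $(Z,\delta)=((U+\epsilon)\wedge C,\ I(U+\epsilon\le C))$ has law $\mathcal P$.

Condition (2.3) holds automatically under an alias, so $n^{-1}\Psi_n(\beta)\to E(X\psi_a)$ in probability. By Fubini's theorem,
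$$
E(U\psi_a)=\int a(u)\Big[\lambda(u)E\{UI(Z\ge u)\}-E\{UI(C\ge u)f_0(u-U)\}\Big]du.\tag{3.1}
$$

Call $a$ *separating* if, for some $r>0$, (3.1) is nonzero for every alias of radius $r$. Put
$$
\mathcal E(\mathcal P)=\sup\{\operatorname{eff}(a):a\text{ is separating}\}.
$$
Separation is a weak requirement. It excludes only those spurious roots that lie near the truth and have residual law $\mathcal P$. Any equation that has no spurious limiting root in any model therefore has efficiency at most $\mathcal E(\mathcal P)$ at $\mathcal P$.

## 4. Theoretical Results

### 4.1. Construction of a spurious root

**Proposition 1** (Spurious root). *Assume (R1) and (R2), and let $a\in L^2(N)$ satisfy*
$$
0<\int a\rho\,dN<\frac32\int|a|\mu\,dN.\tag{4.1}
$$
*For every sufficiently small $\Delta>0$, there is a censored linear model with one nonconstant covariate $|X|\le1/2$ and coefficient $\beta_0=\Delta$ such that*
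$$
(Y^*,\delta)\sim\mathcal P\qquad\text{and}\qquad E\{X\psi_a(Y^*,\delta)\}=0.
$$
*Its error density is $C^2$, is bounded with bounded derivative, and has finite Fisher information. The conditional law of $C$ given $X$ is bounded by a constant times the law of $C^\circ$.*

The errors in this model concentrate near a lattice of span $\Delta$, and $X\beta_0$ is almost uniform over one span. As with dither in quantization (Schuchman (1964)), the lattice then disappears from the pooled law. Each subject, however, can fail only near a discrete set of times. Subjects with $X>0$ are censored just after these times, and subjects with $X<0$ just before them. This changes their event rates per unit of time at risk enough to cancel the effect of $X$.

**Corollary 1** (Failure of model selection). *Suppose (2.3) holds with $\psi=\psi_a$, and $a$ satisfies (4.1). In the model of Proposition 1,*
$$
\Psi_n(0)=O_p(\sqrt n+nr_n)=o_p(n).
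$$
*If $r_n=O(n^{-1/2})$, no deterministic sequence $\kappa_n$ makes (2.2) selection consistent both in that model and in the null model where $X$ is independent of $(Y^*,\delta)\sim\mathcal P$.*

### 4.2. Weights that exclude nearby roots

**Proposition 2** (Separation). *Assume (R1) and (R2), and let $\nu>1/2$. Let $b\ge0$ be bounded, $C^1$, nonincreasing and not identically zero, with $b=0$ on $[\tau',\tau)$ for some $\tau'<\tau$. Then $a=bG^\nu/S$ is separating.*

The radius depends only on $\mathcal P$ and $a$. No smoothness is required of the error density of the alias.

The two propositions meet. If $C^\circ$ has no atom, integration by parts shows that $a=G^\nu/S$ satisfies
$$
\int a\rho\,dN=(1+\nu)\int a\mu\,dN.
$$
For $0\le\nu<1/2$, this weight has spurious roots. For $\nu>1/2$, multiplying it by a cutoff $b$ close to $\tau$ makes it separating and changes both integrals arbitrarily little. Thus $3/2$ cannot be increased in (4.1) at any such $\mathcal P$.

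### 4.3. The efficiency bound

**Proposition 3** (Efficiency bound). *Under (R1) and (R2),*
$$
\sup_b\operatorname{eff}\Big(\frac{bG^{1/2}}S\Big)\ \le\ \mathcal E(\mathcal P)\ \le\ \inf_{s\ge0}\frac{\int\{(1+s)|\rho|-\frac32s\mu\}_+^2\,dN}{\int\rho^2dN},\tag{4.2}
$$
*where $b$ ranges over nonzero, bounded, nonnegative, nonincreasing functions. In particular, $\mathcal E(\mathcal P)<1$ if*
$$
\int\rho^2dN<\frac32\int|\rho|\mu\,dN.\tag{4.3}
$$

## 5. Example of Extreme Value Errors

Let $\lambda(u)=e^u$, which corresponds to Weibull regression. Then $\rho=1$ and $\int\rho^2dN=d$.

**Corollary 2** (Threshold). *Suppose $\mu=k\lambda$ on $(-\infty,\tau)$. If $0<k\le2$, then $\mathcal E(\mathcal P)=1$ for every $\tau$. If $k>2$, then $\mathcal E(\mathcal P)<1$ for all sufficiently large $\tau$.*

With long follow-up, the threshold is a censoring fraction of two thirds. For censoring times uniform on $[0,1]$, about 63% of responses are censored, and (4.3) holds because $\int_0^1(1-5t/2)e^{-t}dt<0$. When censoring is spread over many time scales, the loss is unbounded.

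**Corollary 3** (Worst censoring). *For extreme value errors and all sufficiently small $d$,*
$$
\frac23\sqrt d\ \le\ \inf\mathcal E(\mathcal P)\ \le\ K_1\sqrt d\,\log^2(1/d),
$$
*where $K_1$ is an absolute constant and the infimum is over censoring laws that satisfy (R2) and have event probability $d$. The upper bound holds along continuous censoring laws for which the efficiency of the Buckley–James weight stays bounded away from zero.*

At these laws, every residual equation satisfying (2.3) and free of spurious limiting roots has a sandwich variance larger than the Buckley–James variance by a factor of order at least $d^{-1/2}/\log^2(1/d)$. The procedure of Li, Dicker, and Zhao (2014) escapes the bound because its imputed responses use the covariates through the initial estimate, and so are not of the form (2.1). The initial estimate thus has a statistical role as well as a computational one.

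## 6. Discussion

Our upper bounds apply both to equations with no spurious roots and to equations with none near the truth. They are matched only for the second requirement, and Corollary 3 leaves a logarithmic gap. Gehan's equation meets the first requirement and, for extreme value errors, has efficiency at least $d^{-1}\int\Gamma\,dN\ge d/2$. The worst-case exponent for global identification therefore lies between $1/2$ and $1$. We have not determined it.

The construction uses finite follow-up and an exponential left tail, so it does not cover an exactly normal reference law. Its error density oscillates, and its Fisher information grows as $\Delta$ decreases. Prior knowledge such as an increasing error hazard would exclude it. That assumption cannot be checked from the marginal law of the residuals at a root, since this law can be exactly that of a Weibull model while the root is wrong.

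## Appendix. Proofs

### A.1. Proof of Lemma 1

Write $\alpha(c)=\psi(c,0)$. The condition $E(\psi\mid C^\circ)=0$ says that
$$
\alpha(c)S(c)=-\int_{-\infty}^c\psi(u,1)\lambda(u)S(u)\,du
$$
for almost every $c$ under the law of $C^\circ$. Since $S(\tau)>0$, $\alpha$ has a bounded, absolutely continuous version with $\alpha(-\infty)=0$. Differentiation gives $\alpha'=a\lambda$, where $a=\alpha-\psi(\cdot,1)\in L^2(N)$. Hence $\psi=\psi_a$. The covariance formula is the isometry for counting process martingales. ∎

### A.2. Proof of Proposition 1

**Step 1: ingredients.** Choose smooth functions $v,\theta$ with compact support in $(-\infty,\tau)$, such that $|\theta|\le1$ and $0\le v\le(1-\epsilon_0)\mu$ for some $\epsilon_0>0$. Choose a smooth, odd, 1-periodic function $\sigma$ with $\max|\sigma|<1$, and put $c_\sigma=\int_{-1/2}^{1/2}z\sigma(z)\,dz$. We can make $c_\sigma$ close to $1/4$ and make $\theta v$ approximate $\mu\operatorname{sgn}(a)$ on compact sets. By (4.1), we can therefore arrange that
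$$
\int a(\rho-6c_\sigma\theta v)\,dN<0.\tag{A.1}
$$

Let $0<\eta<\min\{1/4,(1-\max|\sigma|)/2\}$. We use four more smooth 1-periodic functions.

- $\chi$ has mean one, is supported in $[1/4,3/4]$ modulo 1, and does not depend on $\eta$.
- $B$ is symmetric about $1/2$, nondecreasing on $[0,1/2]$, zero near the integers, and one on $[\eta,1-\eta]$.
- $\omega$ is the square of a smooth nonnegative function, has mean one, and satisfies $\omega B=0$. Hence $\omega\chi=0$.
- $\zeta$ has mean zero and $\zeta'=\omega-1$. Hence $\int_0^1\omega\zeta=\int_0^1(\zeta+\zeta\zeta')=0$.

Let $s,\varphi\in[0,1]$ be parameters. For $|x|\le\Delta/2$ and $u<\tau$, put $t=(u-x)/\Delta+\varphi$ and $z=x/\Delta$. Write $\operatorname{Av}$ for the uniform average over $x$, under which $t$ runs through one period. With $\langle t\rangle$ the fractional part of $t$, define
$$
\xi=B(t)\Big\{\langle t\rangle-\frac12-\frac{s\theta(u)\sigma(z)}2\Big\}.
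$$
This function is smooth. The expression in braces is nonpositive where $B'>0$ and nonnegative where $B'<0$. Consequently
$$
\partial_t\xi\le1.\tag{A.2}
$$
With $t_0=u/\Delta+\varphi$, the symmetry of $B$ and $\int_0^1\sigma=0$ give
$$
\operatorname{Av}\xi=\frac{s\theta(u)}2\int_0^1\sigma(t_0-t)\{1-B(t)\}\,dt.\tag{A.3}
$$
Both (A.3) and its $t_0$-derivative are bounded in absolute value by $K_0s\eta$. Here and below, $K_0$ denotes constants depending only on $\sigma$ and $\chi$. Constants in $O(\cdot)$ may depend on $\eta$ and the other ingredients, but not on $\Delta,x,u,s,\varphi$.

**Step 2: matching the pooled law.** Let $c=\operatorname{Av}e^{\rho_0x}$ and $L=\lambda(u)/\{c\lambda(u-x)\}$. Define
$$
\lambda_0(u)=c\lambda(u)\,\omega(u/\Delta+\varphi),
$$
$$
q_0=L\{1-\Delta\lambda(u)\zeta(t)\}+\Delta v(u)\xi,\qquad q=q_0+(1-\operatorname{Av}q_0)\chi(t).
$$
Since $\omega\xi=\omega\chi=0$ and $\int_0^1\omega\zeta=0$, we have exactly
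$$
\operatorname{Av}q=1,\qquad\operatorname{Av}\{q\,\lambda_0(u-x)\}=\lambda(u).\tag{A.4}
$$
We will realize $y(x,u)=\Gamma(u)q/\Delta$ as the density in $x$ of $P(U\in dx,Z\ge u)$, with error hazard $\lambda_0$. The required conditional censoring hazard is
$$
\mu_x(u)=\lambda(u)+\mu(u)-\frac{\partial_uq}{q}-\lambda_0(u-x).\tag{A.5}
$$

**Step 3: positivity of (A.5).** By (R1), $\rho$ and $\lambda$ are bounded, $\int_{-\infty}^u\lambda=O(\lambda(u))$, and $\rho(u)-\rho_0=O(\lambda(u))$. Also $\log(cL)=\rho(u)x+O(\Delta^2\lambda)$. Therefore
$$
L=1+O(\Delta),\qquad\partial_uL=O(\Delta\lambda),\qquad\operatorname{Av}L=1+O(\Delta^2\lambda).
$$
Because $\zeta$ and $\zeta'$ have mean zero, $\operatorname{Av}(L\zeta)=O(\Delta)$ and $\partial_u\operatorname{Av}(L\zeta)=O(1)$. Thus
$$
1-\operatorname{Av}q_0=-\Delta v\operatorname{Av}\xi+O(\Delta^2\lambda),\tag{A.6}
$$
and the remainder has $u$-derivative $O(\Delta\lambda)$.

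Compact support gives $v,v'=O(\lambda)$. It follows from (A.3) and (A.6) that $q=1+O(\Delta)$ and
$$
\partial_uq=-\lambda(u)\{\omega(t)-1\}+v\,\partial_t\xi+R+O(\Delta\lambda),\qquad|R|\le K_0\eta v.
$$
Since $\lambda_0(u-x)=\lambda(u)\omega(t)+O(\Delta\lambda)$, the terms in $\omega$ cancel in (A.5):
$$
\mu_x=\mu-v\,\partial_t\xi-R+O(\Delta\lambda).
$$
Take $\eta$ so small that $(1+K_0\eta)(1-\epsilon_0)<1-\epsilon_0/2$. By (A.2) and $\lambda\le K\mu$, we then have $0<\mu_x=O(\mu)$ for all small $\Delta$.

Give $U$ the density $y(x,-\infty)=e^{\rho_0x}/(c\Delta)$ on $[-\Delta/2,\Delta/2]$, and set $X=U/\Delta$. Given $U=x$, let $C$ have hazard $\mu_x$ before $\tau$, with any remaining mass at $\tau$. Let $\epsilon$ be independent of both, with hazard $\lambda_0$ up to $\tau+1/2$. Continue $\sqrt{\lambda_0}$ beyond that point as a $C^2$ function that is eventually a positive constant.

By (A.5), the joint at-risk density is $y$. By (A.4), the pooled at-risk probability is $\Gamma$ and the pooled event density is $\lambda\Gamma$. Hence $(Y^*,\delta)\sim\mathcal P$. The stated regularity follows from the form of $\lambda_0$, from $\mu_x=O(\mu)$, and from $P(C>u\mid U)=O(G(u))$.

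**Step 4: the root.** By (3.1),
$$
T(s,\varphi):=E(U\psi_a)=\int a\Gamma\big[\lambda\operatorname{Av}(xq)-\operatorname{Av}\{xq\lambda_0(u-x)\}\big]du.
$$
The integrand is $O(|a|\lambda\Gamma)$, so $T$ is continuous on $[0,1]^2$.

Now average over $\varphi$. The second term vanishes, because $q\lambda_0(u-x)=\lambda\omega(1-\Delta\lambda\zeta)$ has a $\varphi$-average that does not depend on $x$. For the first term, use (A.3), (A.6), and
$$
\operatorname{Av}(xL)=\frac{\rho\Delta^2}{12}+O(\Delta^3),\qquad\int_0^1\operatorname{Av}(x\xi)\,d\varphi=-\frac{\Delta s\theta c_\sigma}2\int_0^1B.
$$
These give
$$
\frac{12}{\Delta^2}\int_0^1T(s,\varphi)\,d\varphi=\int a(\rho-6sc_\sigma\theta v)\,dN+R_s+O(\Delta),
$$
where $|R_s|\le K_0s\eta\int|a|v\,dN$.

Choose $\eta$ small first, and then $\Delta$. The right side is positive at $s=0$ by (4.1), and negative at $s=1$ by (A.1). Thus $T$ takes both signs on the connected set $[0,1]^2$, and has a zero. ∎

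### A.3. Proof of Corollary 1

In both models $(Y^*,\delta)\sim\mathcal P$, so (2.3) applies at $\beta=0$. In the model of Proposition 1, $E\psi_a=E(X\psi_a)=0$. Hence $\sum(X_i-\bar X)\psi_a(Y_i^*,\delta_i)=O_p(\sqrt n)$. By the Cauchy–Schwarz inequality, replacing $\psi_a$ by $g_{ni}$ changes this sum by $O_p(nr_n)$.

In the null model, that change has conditional second moment at most $\operatorname{var}(X)\sum(g_{ni}-\psi_a)^2=o_p(n)$, given the pairs $(Y_i^*,\delta_i)$. So $n^{-1/2}\Psi_n(0)$ has a nondegenerate normal limit.

The selector equals zero exactly when $|\Psi_n(0)|\le\kappa_n$. Consistency in the null model therefore requires $\kappa_n/\sqrt n\to\infty$. If $r_n=O(n^{-1/2})$, the selector is then also zero with probability tending to one in the model with $\beta_0=\Delta$. ∎

### A.4. Proof of Proposition 2

Take any alias of radius $r$, where $\tau'+2r<\tau$. Let $F_0$ and $S_0$ be its error distribution and survival functions. Put $J=I(C\ge u)$ and $G_0(u)=EJ$. Throughout, $u\le\tau'$, and constants do not depend on the alias.

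**Step 1: the censoring hazard.** Independence of $\epsilon$ and $C$ gives
$$
\{S_0(u-r)-S_0(u+r)\}G_0(u+2r)\le N(u+2r)-N(u-2r),
$$
$$
S_0(u+r)G_0(u+2r)\ge\Gamma(u+2r).
$$
Hence $S_0(u-r)/S_0(u+r)=1+O(r)$ uniformly. Since $S_0(\tau'+r)>0$ and the censored observations have a density, $C$ has a density $g_0$ on $(-\infty,\tau']$. Moreover,
$$
\mu\Gamma=g_0E\{S_0(u-U)\mid C=u\},\qquad\Gamma=G_0E\{S_0(u-U)\mid C\ge u\}.
$$
Thus $\mu_0=g_0/G_0$ satisfies $|\mu_0/\mu-1|\le\eta$ for any prescribed $\eta>0$, once $r$ is small.

**Step 2: integration by parts.** With tildes denoting an independent copy, define
$$
H(u)=\tfrac12E\big[J\tilde J(U-\tilde U)\{S_0(u-U)-S_0(u-\tilde U)\}\big]\ge0.
$$
Equivalently, $H=G_0E\{JUS_0(u-U)\}-\Gamma E(JU)$. Censoring reduces $H$ at the rate
$$
D(u)=g_0(u)\,E\big[\tilde J(U-\tilde U)\{S_0(u-U)-S_0(u-\tilde U)\}\mid C=u\big].
$$
Using $E\{Jf_0(u-U)\}=\lambda\Gamma$, we get
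$$
H'+D=-G_0E\{JUf_0(u-U)\}+\lambda\Gamma E(JU).
$$
So the bracket in (3.1) equals $(\lambda H+H'+D)/G_0$. As $H(-\infty)=0$ and $a(\tau')=0$,
$$
E(U\psi_a)=\int(a\lambda-a'-a\mu_0)\frac H{G_0}\,du+\int\frac{aD}{G_0}\,du.\tag{A.7}
$$
The next step shows that, however censoring is timed, the last integral recovers almost half of the negative term.

**Step 3: the factor one half.** Fix a value $s$ of the error, and put $z=s+U-u$. Define
$$
p_+=E\{JI(z>0)\},\qquad p_-=G_0-p_+,
$$
$$
A_\pm=E(Jz_\pm),\qquad\ell_\pm=g_0E(z_\pm\mid C=u),
$$
where $z_\pm$ are the positive and negative parts of $z$. Then
$$
A_+'=-p_+-\ell_+,\qquad A_-'=p_--\ell_-.\tag{A.8}
$$
Let
$$
M=A_+\wedge A_-,\qquad h=A_+p_-+A_-p_+,\qquad\ell=p_-\ell_++p_+\ell_-.
$$
Since $S_0(u-U)=\int I(z>0)\,dF_0(s)$, we have $H=\int h\,dF_0$. A censored subject contributes $A_-+z_+p_-$ to $D$ if $z>0$, and $A_++z_-p_+$ otherwise. Therefore
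$$
D\ge\int(g_0M+\ell)\,dF_0.\tag{A.9}
$$

Consider $W=M(A_--A_+)$, which is a $C^1$ function of $(A_+,A_-)$. Treating $A_+\le A_-$ and $A_+>A_-$ separately gives
$$
-p_+\frac{\partial W}{\partial A_+}+p_-\frac{\partial W}{\partial A_-}=2G_0M-h,\qquad\Big|\frac{\partial W}{\partial A_\pm}\Big|\le A_\mp.
$$
If $|u-s|>r$, then $M=h=W=0$. Otherwise $A_\pm\le2rp_\pm$. With (A.8), we obtain in both cases
$$
W'\le2G_0M-h+2r\ell,\qquad|W|\le2rG_0M\le2rh.\tag{A.10}
$$

The functions $\lambda$, $\mu$ and $\mu'/\mu$ are bounded on $(-\infty,\tau']$. For $\mu$, this follows from (R2) and integrability at $-\infty$. Let $w=(1-\eta)a\mu$. For small $r$, we have $w\le a\mu_0$ and $rw\le a$. Then (A.10) yields
$$
\frac{a(g_0M+\ell)}{G_0}\ge wM+\frac{a\ell}{G_0}\ge\frac{w(h+W')}{2G_0}.
$$
Integrate over $u$, and integrate the term in $W'$ by parts. There are no boundary terms, since $w(\tau')=0$ and $W=0$ for $u<s-r$. Using the bound on $|W|$, integrating against $F_0$, and applying (A.7) and (A.9), we find
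$$
E(U\psi_a)\ge\int\Big\{a\lambda-a'-a\mu_0+\frac w2-r(|w'|+w\mu_0)\Big\}\frac H{G_0}\,du.\tag{A.11}
$$

**Step 4: positivity.** For $a=bG^\nu/S$,
$$
a\lambda-a'=\nu a\mu+|b'|G^\nu/S,\qquad|w'|+w\mu_0=O(a\mu+|b'|G^\nu/S).
$$
For small $\eta$ and $r$, the braces in (A.11) are therefore at least $(\nu-1/2)a\mu/2$. This is positive on a left half-line.

The support of $F_0$ is unbounded below, because that of $N$ is. For all sufficiently negative $s$,
$$
\int_{s-r}^{s+r}h\,du\ge\tfrac12E\{I(C\wedge\tilde C\ge s+r)(U-\tilde U)^2\}>0.
$$
Hence $E(U\psi_a)>0$. ∎

### A.5. Proof of Proposition 3

Each $bG^{1/2}/S$ is an $L^2(N)$ limit of weights covered by Proposition 2. This gives the lower bound.

Let $a$ be separating with nonzero efficiency. After a change of sign, $\int a\rho\,dN>0$. Proposition 1 implies $\int a\rho\,dN\ge\frac32\int|a|\mu\,dN$. Thus, for $s\ge0$,
$$
\int a\rho\,dN\le(1+s)\int a\rho\,dN-\frac32s\int|a|\mu\,dN\le\int|a|\Big\{(1+s)|\rho|-\frac32s\mu\Big\}_+dN.
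$$
The Cauchy–Schwarz inequality gives the upper bound.

The integrand in the numerator of (4.2) is convex in $s$. By monotone convergence, the numerator has right derivative $2\int|\rho|(|\rho|-\frac32\mu)\,dN$ at zero. This is negative under (4.3). ∎

### A.6. Proofs of Corollaries 2 and 3

If $k\le2$, then $b=S/G^{1/2}$ is bounded and nonincreasing. It gives the efficient weight $a=1$ in (4.2). For general $k$, substituting $t=e^u$ gives
$$
\int\Big(1-\frac32\mu\Big)dN=\int_0^{e^\tau}\Big(1-\frac32kt\Big)e^{-(1+k)t}dt\longrightarrow\frac{1-k/2}{(1+k)^2}
$$
as $\tau\to\infty$. For $k>2$, (4.3) therefore holds for large $\tau$. This proves Corollary 2.

For the lower bound in Corollary 3, take $b=S^{3/2}$, so that $a=\Gamma^{1/2}$. Since $d-N\le\Gamma\le1$,
$$
\operatorname{eff}(a)=\frac{(\int\Gamma^{1/2}dN)^2}{d\int\Gamma\,dN}\ge\frac1d\int\Gamma^{1/2}dN\ge\frac1d\int_0^d\sqrt{d-q}\,dq=\frac23\sqrt d.
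$$

For the upper bound, let $x>0$ be small, $s=\log(1/x)$, $\gamma=\frac23(1+1/s)$ and $\tau=0$. With $t=e^u\in(0,1)$, take
$$
G=(1+t/x)^{-\gamma}(1-t),\qquad\mu=\frac{\gamma t}{x+t}+\frac t{1-t}.
$$
This law is continuous and satisfies (R2). We have $(1+s)-\frac32s\mu\le(1+s)x/(x+t)$ and $dN\le dt$. The numerator in (4.2) is thus at most $(1+s)^2x$. Also
$$
d=x^\gamma\int_0^1(x+t)^{-\gamma}(1-t)e^{-t}dt\asymp x^{2/3}.
$$
Hence $\mathcal E(\mathcal P)=O\{x^{1/3}\log^2(1/x)\}=O\{\sqrt d\log^2(1/d)\}$. By continuity in $x$, every small $d$ occurs.

Finally, the density of $x^{-\gamma}dN$ converges to $t^{-2/3}(1-t)e^{-t}$ and is bounded by $t^{-3/4}$ for small $x$. The mean residual life $m$, whether or not it is truncated at $\tau$, does not depend on $x$ and satisfies $0<m\le1+\log(1/t)$. By dominated convergence, $\operatorname{eff}(m)$ has a positive limit. ∎
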